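\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\co}{co}

\title{Model Reference Adaptive Control of Piecewise Affine Systems in Canonical Form with Unknown Polyhedral Partition and Delayed Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note considers single-input piecewise affine plants in control canonical form whose input gains share a common, unknown sign. Only the first state variable is measured, with noise and with a known delay of arbitrary length. We construct one adaptive controller, depending only on the order, the delay and a bound on the noise, under which every Filippov solution is bounded and asymptotically tracks any bounded trajectory of a piecewise affine reference model in companion form with bounded input. This holds if the noise bound tends to zero; a sufficiently small persistent bound leaves a small error. The partition and the number of modes are unknown. With a positive delay all polyhedral partitions are covered, and with no delay all finite partitions. The input is bounded and piecewise constant, but its switching rate and the memory of the controller are not bounded.
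\end{abstract}

\section{Introduction}

Model reference adaptive control of piecewise affine (PWA) plants usually rests on knowing, at each instant, which mode is active. The strategy of di Bernardo, Montanaro, Ortega and Santini \cite{source}, which builds on \cite{dMS}, is of this kind. It attaches adaptive gains to the regions of a known partition and obtains asymptotic state tracking, also along sliding solutions. Its main theorem needs the exact current state, one input gain of known sign, and a reference model that has a common quadratic Lyapunov function and does not slide.

Several extensions have appeared since. Multivariable plants are treated in \cite{KB}. The common Lyapunov function is traded for dwell-time conditions in \cite{LLB,LBperf}. Output feedback is used in \cite{LBout}, where slow switching gives an error that is small in the mean square sense. An unknown switching signal is allowed in \cite{GL}, given a dwell time and excitation after each switch, and the error decays between switches. Outside this line of work, undelayed relay or high-gain feedback is known to give asymptotic tracking with almost no model \cite{Ryan,BIR}.

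Less is known when the loop contains a delay. Adaptive tracking for linear plants is classical \cite{OL}. For uncertain nonlinear plants, \cite{BBHR} keeps the error within a bound by delayed state feedback. For state-dependent switching and long delays, \cite{KBB} stabilizes a known plant by an exact predictor, assuming well-posedness and the absence of Zeno behaviour. We know of no result giving asymptotic tracking for a PWA plant with unknown partition and positive delay.

The difficulty can be seen on the fully known plant
\[
\dot x=\sgn x+u,\qquad x(0)=0,
\]
with zero reference and measurement delay $\tau>0$. The input on $[0,\tau)$ is chosen before any measurement arrives. If it admits $x\equiv0$ as a solution, then $|u|\le1$ almost everywhere. But then the two functions $\int_0^t(u\pm1)$ are Filippov solutions as well, and they are $2\tau$ apart at time $\tau$. So an input that tracks exactly makes the state unpredictable, and no controller can make the zero error Lyapunov stable.

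We show that asymptotic tracking is nevertheless possible, for every delay and every unknown polyhedral partition, from the first state variable alone. A relay of large amplitude is driven by a prediction of the current state. The large amplitude rules out sliding and makes each step of the relay H\"older continuous in its initial state. The prediction is read from past episodes in which the same steps were applied. Short steps track better but are harder to predict, so each step is chosen, from a rapidly decreasing list of lengths, as the shortest that is at least the current prediction uncertainty. A counting argument shows that this uncertainty vanishes with the noise, without any excitation condition.

Several ingredients are borrowed. Prediction from past analogues goes back to \cite{Lorenz}, and nearest-neighbour adaptive control to \cite{XG}. Counting the occasions on which a learner cannot certify its prediction is the viewpoint of \cite{KWIK}. Trying controllers until one passes a test comes from \cite{Mar,FB}, and enlarging a scale to recapture the state from \cite{BL}. Successive derivatives of switching functions are used to study well-posedness in \cite{IS}.

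\section{Problem statement and definitions}

Throughout, $|\cdot|$ is the maximum norm and $B(z,R)$ is the closed ball of centre $z$ and radius $R$. We write $e_n=[0\ \cdots\ 0\ 1]^T$, and $J$ for the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere.

Let $\Omega_0,\dots,\Omega_{M-1}$ be a partition of $\R^n$. The plant is
\begin{equation}\label{plant}
\dot x=f_i(x,u):=Jx+e_n\big(a_i^Tx+g_iu+b_i(x)\big)\quad\text{if }x\in\Omega_i .
\end{equation}
The input $u$ is scalar. The gains $g_i$ are nonzero and have a common sign $\varsigma\in\{-1,1\}$. The functions $b_i$ are bounded and globally Lipschitz. The plants of \cite{source} have constant $b_i$ and equal positive $g_i$.

A \emph{solution} is a locally absolutely continuous function satisfying
\begin{equation}\label{incl}
\dot x\in\co\{f_i(x,u):x\in\overline{\Omega}_i\}
\end{equation}
almost everywhere. This includes all Filippov and Carath\'eodory solutions. For constant $u$ the right-hand side is upper semicontinuous, has nonempty compact convex values and grows at most linearly. Hence solutions exist and can be continued indefinitely \cite{Fil}. They need not be unique.

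The reference $\widehat x:[0,\infty)\to\R^n$ is any bounded Lipschitz function with $\dot{\widehat x}_j=\widehat x_{j+1}$ for $j<n$. In particular, it may be any bounded solution, sliding or not, of a PWA reference model
\[
\dot{\widehat x}=J\widehat x+e_n\big(\widehat a_{\hat\imath}^{\,T}\widehat x+\widehat b\,r+\widehat b_{\hat\imath}\big)\quad\text{if }\widehat x\in\widehat\Omega_{\hat\imath},
\]
with finitely many modes and bounded input $r$. The tracking error is $x_e=\widehat x-x$.

The measured output $y$ satisfies
\[
|y(t)-x_1(t)|\le\nu(t),
\]
where $\nu:[0,\infty)\to[0,\infty)$ is nonincreasing, with limit $\nu_\infty$. The controller knows $n$, $\nu$ and a delay $\tau\ge0$. At time $t$ it has $y$ on $[0,t-\tau]$ and $\widehat x$ on $[0,t]$. It knows nothing else. For the analysis only, we fix $D\ge1$ that bounds $|x(0)|$, $\nu(0)$, $|\widehat x|$ and $|\dot{\widehat x}|$.

Define $c\in\R^n$ by $\sum_jc_jX^{j-1}=(X+1)^{n-1}$. Then $c_n=1$, the entries of $c$ are positive with sum $2^{n-1}$, and $c^Tx_e=(d/dt+1)^{n-1}x_{e,1}$. By variation of constants, there is $\kappa\ge1$, depending only on $n$, such that
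\begin{equation}\label{iss}
|x_e(t)|\le\kappa\Big(e^{-(t-t')/2}|x_e(t')|+\sup_{[t',t]}|c^Tx_e|\Big),\qquad t\ge t'.
\end{equation}

Finally, for $0<\theta\le1$, take the polynomial of degree less than $n$ that interpolates $y$ at the times $t-j\theta/n$, $j=0,\dots,n-1$. We denote by $\mathcal F_\theta y(t)\in\R^n$ the vector of its derivatives of orders $0,\dots,n-1$ at $t$.

\section{Control Strategy}\label{strategy}

The following condition is needed only when $\tau>0$.

\begin{assumption}\label{ass}
There are functions $h_l(x)=H_l^Tx+\phi_l(x)$, $l=1,\dots,L$, with $H_l\ne0$, such that for every choice of signs the set $\{x:\pm h_1(x)>0,\dots,\pm h_L(x)>0\}$ lies in a single region $\Omega_i$. For each $l$, either
\begin{itemize}
\item[(a)] $\phi_l$ is constant, or
\item[(b)] $H_l^Te_n\neq0$ and $\phi_l$ is bounded, globally Lipschitz and independent of $x_n$.
\end{itemize}
\end{assumption}

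Case (a) covers every polyhedral partition, and case (b) adds a class of curved boundaries. The controller does not know $L$ or the $h_l$.

The controller runs through \emph{stages} $N=2,3,\dots$, starting at $t=0$. Stage $N$ tries out the guess that $N$ is large enough for the plant and that $\varsigma=(-1)^N$. It uses the function $\omega(d)=Nd^{1/N}$, whose $p$-fold composition we denote by $\omega_p$, and the step lengths $\ell_1>\ell_2>\cdots$ defined by
\begin{equation}\label{lengths}
\ell_1=N^{-3},\qquad p_m=1+\lfloor\tau/\ell_m\rfloor,\qquad\omega_{p_m}(6N\ell_{m+1})=\ell_m/2 .
\end{equation}
Since $\omega$ is an increasing bijection of $[0,\infty)$ with $\omega^{-1}(d)\le d$ on $[0,1]$,
\begin{equation}\label{lac}
6N\ell_{m+1}\le\omega_p(6N\ell_{m+1})\le\ell_m/2,\qquad1\le p\le p_m .
\end{equation}
A stage consists of consecutive \emph{trials}, which run as follows.

\paragraph{Initialization.}
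A trial begins with a pause of length $\tau+1$, during which $u=0$. At the end $t_0$ of the pause, set
\begin{equation}\label{amp}
U=(N/\ell_2)^nG,\qquad G=1+\nu(0)+\sup_{[t_0-\tau-1,\,t_0-\tau]}|y|,
\end{equation}
and let $P_0=B(0,\ell_2)\subset\R^{n+1}$ and $E_0=2N\ell_1$. The controller then acts at times $t_0<t_1<\cdots$, called \emph{nodes}. The scaled variables of the trial are
\[
\zeta=(\mu,\xi)=(1/U,\,x/U)\in\R^{n+1},\qquad s=c^Tx_e/U .
\]
The coordinate $\mu$ allows trials with different amplitudes to be compared. The ball $P_k$ is meant to contain $\zeta(t_k)$, and $E_k$ is meant to bound $|s(t_k)|$. We put $S_k(\mu,\xi)=c^T(\widehat x(t_k)/U-\xi)$. Thus $S_k$ is $2^{n-1}$-Lipschitz and $S_k(\zeta(t_k))=s(t_k)$.

\paragraph{Readings.}
The \emph{reading} $Y_k$ of node $k$ and its nominal accuracy $\eta_k$ are
\begin{equation}\label{reading}
\begin{gathered}
Y_k=\frac1U\big(1,\ \mathcal F_{\theta_k}y(t_k)\big),\qquad\eta_k=N\theta_k,\\
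\theta_k=\max\Big\{\Big(\frac{\nu(t_k-1)}U\Big)^{1/n},\ \frac{\ell_2}{N(k+1)}\Big\}.
\end{gathered}
\end{equation}
The reading becomes available at time $t_k+\tau$. Within a trial $\eta_k$ is nonincreasing, and $\eta_k\le\ell_2$ by \eqref{amp}.

\paragraph{Prediction.}
The step from node $i$ to node $i+1$ has a sign $v_i$ and a length $\lambda_i$. For $j<k$, the \emph{word} from $j$ to $k$ is the list $(v_j,\lambda_j),\dots,(v_{k-1},\lambda_{k-1})$. A \emph{precedent} for $(j,k)$ is a pair of nodes $j'<k'$ of one trial of the current stage, possibly the current trial, that has the same word and satisfies $t'_{k'}+\tau\le t_k$. Primes mark the quantities of that trial.

At time $t_k$, the \emph{anchors} of a node $j\le k$ are the ball $P_j$ and, if $t_j+\tau\le t_k$, the ball $B(Y_j,\eta_j)$. The \emph{candidates} at node $k$ are its own anchors and, if $\tau>0$, all balls
\begin{equation}\label{cand}
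B\Big(Y'_{k'},\ \eta'_{k'}+\omega_{k-j}\big(R+|z-Y'_{j'}|+\eta'_{j'}\big)\Big),
\end{equation}
where $j<k$, $B(z,R)$ is an anchor of $j$, and $(j',k')$ is a precedent for $(j,k)$. There are finitely many candidates. Let $B(z_k,R_k)$ be one of least radius.

\paragraph{Control action.}
If $R_k>\ell_1$, the trial ends and a new trial of the same stage begins. Otherwise, with $\sgn0=1$, set
\begin{gather}
\lambda_k=\min\Big\{\ell_m:\ \ell_m\ge\max\Big(R_k,\frac{\ell_1}{k+1}\Big)\Big\},\qquad t_{k+1}=t_k+\lambda_k,\label{step}\\
v_k=(-1)^N\sgn S_k(z_k),\qquad u=Uv_k\ \text{ on }[t_k,t_{k+1}),\label{law}\\
P_{k+1}=B(z_k,2N\lambda_k),\qquad E_{k+1}=\max\{E_k-\lambda_k/N,\ 2N\lambda_k\}.\label{update}
\end{gather}

\paragraph{Tests.}
Node $k$ \emph{passes} if
\begin{gather}
\sup\nolimits_{[t_k-1,t_k]}|y|\le U,\tag{T1}\label{T1}\\
B(Y_k,\eta_k)\cap P_k\ne\emptyset,\tag{T2}\label{T2}\\
|S_k(Y_k)|\le E_k+N\eta_k.\tag{T3}\label{T3}
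\end{gather}
These conditions are checked at time $t_k+\tau$, before any other action at that time, even if the trial containing the node has ended. If one fails, the current trial and stage end at once. Their records and pending tests are discarded, and the first trial of stage $N+1$ begins.

\begin{theorem}\label{main}
Consider a plant \eqref{plant} and a delay $\tau\ge0$. If $\tau>0$, let Assumption~\ref{ass} hold. Under the strategy above, every closed-loop solution extends to $[0,\infty)$ and $u$ has finitely many switchings on bounded intervals. Moreover:
\begin{itemize}
\item[(i)] $|x|$, $|u|$ and the total number of trials are bounded by a constant depending only on the plant, $\tau$ and $D$;
\item[(ii)] for each $\varepsilon>0$ there is $\nu^*>0$, depending only on the plant, $\tau$, $D$ and $\varepsilon$, such that $\nu_\infty\le\nu^*$ implies $\limsup_{t\to\infty}|x_e(t)|\le\varepsilon$.
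\end{itemize}
In particular, if $\nu_\infty=0$, then $\lim_{t\to\infty}x_e(t)=0$.
\end{theorem}

\subsection*{Remarks}
\begin{itemize}
\item The case $\tau=0$, $\nu\equiv0$ contains the tracking problem of \cite{source} with bounded $r$, because a common quadratic Lyapunov function makes $\widehat x$ bounded. That case is close to the relay designs of \cite{Ryan}. The main contribution is the case $\tau>0$.

\item Suppose that the input is delayed by $\tau_1$, the output by $\tau_2$, and the reference is known $\tau_1$ in advance. Theorem~\ref{main} then applies, from time $\tau_1$ on, to the input that reaches the plant, with $\tau=\tau_1+\tau_2$.

\item For $\tau>0$ some condition on the partition is necessary. Let $n=1$, $\widehat x=0$ and $\dot x=u\pm1$ on two regions, each meeting every interval in a set of positive measure. Every solution of $\dot x\in u+[-1,1]$ is then a Filippov solution. The input on $[t,t+\tau)$ is determined by the past up to $t$, so one of the two constant drifts gives $|x(t+\tau)|\ge\tau$. This can be repeated forever, whatever the controller. We do not settle the case of general smooth boundaries with $\tau>0$.

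\item Theorem~\ref{main} is a solvability result, and the law is far less economical than that of \cite{source}. The memory grows with time, and the switching rate tends to infinity when $\nu_\infty=0$. The amplitudes \eqref{amp} are very large. No rate of convergence is claimed.
\end{itemize}

\section{Proof of stability}

Stability is meant here in the sense of Theorem~\ref{main}, that is, boundedness and convergence. We first show that some stage can never fail a test. We then show that any stage that never fails a test achieves tracking, whether or not its guess is right. The letter $C$ denotes constants depending only on the plant, $\tau$ and $D$.

Within a trial $\lambda_k\ge\ell_1/(k+1)$, so nodes do not accumulate. A pause can be cut short only by a failed test, and the next pause is then completed because no test is pending. Hence trials do not accumulate either. Thus $u$ has finitely many switchings on bounded intervals, and every solution extends to $[0,\infty)$.

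\begin{lemma}\label{apriori}
There is $K\ge1$, depending only on the plant and $\tau$, with the following property. Let $W\ge1$, and let $|u|\le W$ almost everywhere on a closed interval $I$ of length at most $\tau+1$. Then, for every $t\in I$,
\begin{equation}\label{growth}
|x|,\ |\dot x|\le K(|x(t)|+W)\quad\text{almost everywhere on }I.
\end{equation}
If $I=[t-1,t]$ and $0<\theta\le1$, then also
\begin{gather}
|\mathcal F_\theta y(t)-x(t)|\le K\big(\theta(|x(t)|+W)+\theta^{1-n}\nu(t-1)\big),\label{diff}\\
|x(t)|\le K\big(\sup\nolimits_I|x_1|+W\big).\label{obs}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{incl}, $|\dot x|$ is at most a constant times $|x|+W$. Gronwall's inequality, in both time directions, gives \eqref{growth}.

By scaling, $|\mathcal F_\theta f(t)|\le C_n\theta^{1-n}\sup_{[t-\theta,t]}|f|$ for every $f$, with $C_n$ depending only on $n$. Let $\pi$ be the Taylor polynomial of $x_1$ at $t$ of degree $n-1$. Then $\mathcal F_\theta\pi(t)=x(t)$, and $|y-\pi|\le\nu(t-1)+\theta^n\|\dot x\|_{L^\infty(I)}$ on $[t-\theta,t]$. Taking $f=y-\pi$ gives \eqref{diff}.

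Apply \eqref{diff} with $x_1$ in place of $y$, with $\nu=0$ and with $\theta=1/(2K)$. This gives $|x(t)|\le2|\mathcal F_\theta x_1(t)|+W$, and \eqref{obs} follows after enlarging $K$.
\end{proof}

At any node, $|u|\le U$ on $[t_k-1,t_k)$ and $\nu(t_k-1)\le U\theta_k^n$. So \eqref{diff} gives
\begin{equation}\label{readerr}
|Y_k-\zeta(t_k)|\le K\theta_k\big(|\zeta(t_k)|+2\big).
\end{equation}
Since $U\ge1+\nu(0)$, it follows from \eqref{obs} and \eqref{readerr} that every node satisfying \eqref{T1} has
\begin{equation}\label{passed}
|\zeta(t_k)|\le3K,\qquad|Y_k-\zeta(t_k)|\le5K^2\theta_k,\qquad|Y_k|\le8K^2 .
\end{equation}

\subsection{Evaluation of one step, in the regions and across their boundaries}

An \emph{admissible step} is a solution on an interval of length at most $N^{-3}$, with constant input $Uv$, where $U>0$ and $v=\pm1$, whose initial scaled state satisfies $|\zeta|\le1/N$.

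\begin{lemma}\label{onestep}
There is $N_0$, depending only on the plant and $D$, such that for $N\ge N_0$:
\begin{itemize}
\item[(a)] on an admissible step, $|\dot\zeta|\le N$ and $1/N\le-\varsigma v\dot s\le N$ almost everywhere;
\item[(b)] under Assumption~\ref{ass}, if two admissible steps have the same sign and length, and their initial scaled states are at distance $d$, then their final scaled states are at distance at most $\omega(d)$. Their amplitudes may differ.
\end{itemize}
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $N$ or $\tau$. For a bounded Lipschitz function $f$, put $\bar f(\zeta)=\mu f(\xi/\mu)$. The scaled dynamics satisfy
\[
\dot\mu=0,\qquad\dot\xi=J\xi+e_nw,\qquad w\in\co\{a_i^T\xi+\bar b_i(\zeta)+g_iv:\ x\in\overline\Omega_i\}.
\]
Thus $|\dot\zeta|\le C$ while $|\zeta|\le1$. For large $N$ it follows that $|\zeta|\le2/N\le1/2$ throughout the step. Hence
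\begin{equation}\label{dom}
\min_i|g_i|-C/N\le\varsigma vw\le\max_i|g_i|+C/N .
\end{equation}
Also $|\dot s+w|=|c^T(\mu\dot{\widehat x}-J\xi)|\le C/N$. This proves (a).

For (b), we first note that, for $f=b_i$ or $f=\phi_l$,
\begin{equation}\label{half}
|\bar f(\zeta)-\bar f(\tilde\zeta)|\le C\big(|\xi-\tilde\xi|+|\mu-\tilde\mu|^{1/2}\big)
\end{equation}
whenever $|\zeta|,|\tilde\zeta|\le1$ and $\mu,\tilde\mu>0$. Indeed, $\bar f$ is Lipschitz in $\xi$, uniformly in $\mu$. For $\xi=\tilde\xi$ and $\mu\ge\tilde\mu$, the difference is at most $C\mu$ and also at most $C(\mu-\tilde\mu)/\mu$. It is therefore at most the geometric mean of these two bounds.

\emph{Number of crossings.} Fix $l$. Divide $h_l$ by the last nonzero entry of $H_l$, and let $n+1-q$ be the position of that entry. Along a step put
\[
\chi=\varsigma v\mu\,h_l(x)=\varsigma v\big(H_l^T\xi+\bar\phi_l(\zeta)\big).
\]
In case (a) of Assumption~\ref{ass}, $\chi^{(j)}=\varsigma vH_l^TJ^j\xi$ for $1\le j<q$, and $\chi^{(q)}=\varsigma v(H_l^TJ^q\xi+w)$. In case (b), $q=1$ and $|d\bar\phi_l/dt|\le C|\xi|$, since $\bar\phi_l$ does not depend on $\xi_n$. In both cases, for large $N$, \eqref{dom} gives
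\begin{equation}\label{top}
\gamma\le\chi^{(q)}\le\Gamma\quad\text{almost everywhere},
\end{equation}
where $\gamma=\frac12\min_i|g_i|$ and $\Gamma=2\max_i|g_i|$. So $\chi^{(q-1)}$ is strictly increasing, and $\chi$ has at most $q\le n$ zeros by Rolle's theorem.

Now place the two steps $\zeta,\tilde\zeta$ on a common time interval. The zeros of all the $h_l$ along both steps cut it into at most $2nL+1$ subintervals. Consider one of them, translated to $[0,\Delta]$, and let $d_0=|\zeta(0)-\tilde\zeta(0)|\le1$. We claim that
\begin{equation}\label{piece}
|\zeta(\Delta)-\tilde\zeta(\Delta)|\le Cd_0^{1/(2n)} .
\end{equation}

\emph{Both solutions in one cell.} Suppose that each $h_l$ has the same sign along both solutions on $(0,\Delta)$. They then lie in an open subset of a single $\Omega_i$, where \eqref{incl} is a differential equation. By \eqref{half} and Gronwall's inequality, their distance stays below $Cd_0^{1/2}$. This gives \eqref{piece}.

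\emph{Solutions separated by a boundary.} Otherwise, after exchanging the solutions if necessary, some $l$ has $\chi\ge0\ge\tilde\chi$ on $[0,\Delta]$. Let $\pi,\tilde\pi$ be the Taylor polynomials of $\chi,\tilde\chi$ at $0$ of degree $q-1$. By \eqref{half} and the formulas for $\chi^{(j)}$,
\[
\delta_0:=\sup\nolimits_{[0,1]}|\pi-\tilde\pi|\le Cd_0^{1/2}.
\]
By \eqref{top}, $0\le\chi\le\pi+\Gamma t^q$ and $0\ge\tilde\chi\ge\tilde\pi+\gamma t^q/q!$. Hence, for any $\delta>\delta_0$,
\begin{equation}\label{squeeze}
-\delta-\Gamma t^q\le\tilde\pi(t)\le-\gamma t^q/q!,\qquad0\le t\le\Delta .
\end{equation}
Let $t_*=\delta^{1/q}$ and suppose $\Delta>t_*$. Then $|\tilde\pi|\le(1+\Gamma)\delta$ on $[0,t_*]$. Lagrange interpolation at the points $jt_*/q$, $j=1,\dots,q$, gives
\[
|\tilde\pi(\Delta)|\le C\delta(\Delta/t_*)^{q-1}=Ct_*\Delta^{q-1}.
\]
But $|\tilde\pi(\Delta)|\ge\gamma\Delta^q/q!$ by \eqref{squeeze}. So $\Delta\le Ct_*$, which also holds trivially if $\Delta\le t_*$. Letting $\delta\downarrow\delta_0$ gives $\Delta\le Cd_0^{1/(2n)}$. Both solutions have speed at most $C$, and \eqref{piece} follows.

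Applying \eqref{piece} on the successive subintervals bounds the final distance by $Cd^\alpha$, where $\alpha=(2n)^{-(2nL+1)}$. Since $d\le1$, this is at most $\omega(d)$ once $N\ge\max(C,1/\alpha)$.
\end{proof}

\subsection{Evaluation of the tests}

Fix an integer $N^*\ge\max\{N_0,3K^2,D,2^n,6\kappa\}$ with $(-1)^{N^*}=\varsigma$.

\begin{lemma}\label{valid}
If stage $N=N^*$ is reached, all its nodes pass.
\end{lemma}

\begin{proof}
We show by induction over the nodes of the stage, in chronological order, that
\begin{equation}\label{ind}
\begin{gathered}
|\zeta|\le1/N\ \text{ on }[t_0-1,t_k],\qquad|s|\le3N\ell_1\ \text{ on }[t_0,t_k],\\
\zeta(t_k)\in P_k,\qquad|s(t_k)|\le E_k .
\end{gathered}
\end{equation}
Where \eqref{ind} holds, \eqref{readerr} gives
\begin{equation}\label{inread}
|Y_k-\zeta(t_k)|\le3K\theta_k\le\eta_k ,
\end{equation}
and \eqref{T2} and \eqref{T3} follow. So does \eqref{T1}, since $|y|\le U/N+\nu(0)\le U$. It is therefore enough to prove \eqref{ind}.

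\emph{First node of a trial.} By \eqref{obs} with $W=1$, $|x(t_0-\tau)|\le KG$. By \eqref{growth}, $|x|\le2K^2G$ throughout the pause. Since $U\ge NG/\ell_2$, we get $|\zeta|\le\ell_2$ on the pause, and $|\widehat x|/U\le\ell_2$ at all times. Thus $|s(t_0)|\le2^n\ell_2\le E_0$, and \eqref{ind} holds for $k=0$.

\emph{From node $k$ to node $k+1$.} Assume \eqref{ind} at node $k$ and at all earlier nodes of the stage. All steps starting at these nodes are admissible.

We check that every candidate contains $\zeta(t_k)$. Each anchor of a node $j\le k$ contains $\zeta(t_j)$, by \eqref{ind} and \eqref{inread}. For a candidate \eqref{cand} we have $\tau>0$, so Assumption~\ref{ass} holds, and
\[
|\zeta(t_j)-\zeta'(t'_{j'})|\le R+|z-Y'_{j'}|+\eta'_{j'} .
\]
Apply Lemma~\ref{onestep}(b) to the $k-j$ pairs of matching steps, and then \eqref{inread} at $k'$. This shows that \eqref{cand} contains $\zeta(t_k)$.

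If the trial continues, we thus have $|\zeta(t_k)-z_k|\le R_k\le\lambda_k$. Lemma~\ref{onestep}(a) gives $|\zeta(t_{k+1})-z_k|\le(N+1)\lambda_k$, so $\zeta(t_{k+1})\in P_{k+1}$.

If $|s(t_k)|\le N\lambda_k$, then $|s(t_{k+1})|\le2N\lambda_k$. Otherwise $S_k(z_k)$ has the sign of $s(t_k)$, because $|S_k(z_k)-s(t_k)|\le2^{n-1}\lambda_k$. Then $\varsigma v_k=\sgn s(t_k)$, and $s$ moves towards zero by an amount between $\lambda_k/N$ and $N\lambda_k$. So $|s(t_{k+1})|\le E_k-\lambda_k/N$. In both cases $|s(t_{k+1})|\le E_{k+1}$.

Since $E_k\le2N\ell_1$ by \eqref{update}, we have $|s|\le3N\ell_1$ on $[t_k,t_{k+1}]$. Finally, \eqref{iss} with $t'=t_0$ gives, on the same interval,
\[
|\xi|\le\ell_2+\kappa(2\ell_2+3N\ell_1)\le6\kappa N^{-2}\le1/N .
\]
As $\mu\le\ell_2$, this proves \eqref{ind} at node $k+1$.
\end{proof}

\subsection{Evaluation of the prediction radius}

We now consider an arbitrary stage $N$, in which the candidates need not contain the true state. Fix $m\ge1$. The \emph{base} of a node $k$ is the largest $j\le k$ in its trial such that
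\[
t_j+\tau\le t_k\qquad\text{or}\qquad P_j\text{ has radius at most }2N\ell_{m+1}.
\]
Node $k$ is \emph{$m$-regular} if its base $j$ exists, passes, and has $\eta_j\le\ell_{m+1}$.

\begin{lemma}\label{count}
Over all trials of stage $N$, the number of $m$-regular nodes with $R_k>\ell_m$ is at most a number $Q(N,m)$ that depends only on $N$, $m$, $n$, $\tau$ and $K$.
\end{lemma}

\begin{proof}
Call such nodes \emph{bad}. Let $k$ be bad, with base $j$. At time $t_k$, node $j$ has an anchor $B(z,R)$ with
\begin{equation}\label{anchor}
R\le2N\ell_{m+1},\qquad|z-Y_j|\le R+\ell_{m+1}.
\end{equation}
If $t_j+\tau\le t_k$, this anchor is $B(Y_j,\eta_j)$. Otherwise it is $P_j$, by \eqref{T2}.

If $j=k$, this anchor is a candidate of radius at most $\ell_m$, which is impossible for a bad node. So $j<k$, and in particular $\tau>0$. Since $j$ is maximal, the lengths $\lambda_j,\dots,\lambda_{k-1}$ all belong to $\{\ell_1,\dots,\ell_m\}$, and $t_k-t_{j+1}<\tau$. Hence $k-j\le p_m$.

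By \eqref{passed}, $|Y_j|\le8K^2$. Fix a partition of $B(0,8K^2)$ into finitely many cells of diameter at most $\ell_{m+1}$. The \emph{type} of the bad node $k$ consists of the word from $j$ to $k$ and the cell containing $Y_j$. The number of types is bounded in terms of $N$, $m$, $n$, $\tau$ and $K$.

Suppose that a bad node $k'$, with base $j'$, has the same type as $k$ and satisfies $t'_{k'}+\tau\le t_k$. Then $(j',k')$ is a precedent for $(j,k)$. Moreover $|Y_j-Y'_{j'}|\le\ell_{m+1}$ and $\eta'_{k'}\le\eta'_{j'}\le\ell_{m+1}$. By \eqref{anchor},
\[
R+|z-Y'_{j'}|+\eta'_{j'}\le(4N+3)\ell_{m+1}\le6N\ell_{m+1}.
\]
By \eqref{lac}, the candidate \eqref{cand} has radius at most $\ell_{m+1}+\ell_m/2\le\ell_m$. This contradicts $R_k>\ell_m$.

Two bad nodes of the same type are therefore less than $\tau$ apart in time. They are also at least $\ell_m$ apart, since each bad node ends a step of at least that length. So each type contains at most $p_m$ bad nodes.
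\end{proof}

\subsection{Stability of the closed-loop adaptive system}

\emph{Number of trials.} By Lemma~\ref{valid}, only stages $N\le N^*$ occur. Consider a trial that is followed by at least two more trials of the same stage. It ends at a node with $R_k>\ell_1$. The stage survives the whole of the next pause, which is longer than $\tau$, so all nodes of the trial pass. Its last node is then $1$-regular, because $P_0$ has radius $\ell_2$ and every $\eta_j$ is at most $\ell_2$. By Lemma~\ref{count}, stage $N$ has at most $Q(N,1)+2$ trials. The total number of trials is thus at most $C$.

\emph{Boundedness.} Let a trial start with $|x|\le X$. By \eqref{growth}, $|x|\le K(X+1)$ during its pause. If the pause is completed, then $U\le C(X+1)$ by \eqref{amp}. For times $t\in[t_0,t_0+\tau+1]$ in the trial, \eqref{growth} gives $|x(t)|\le K(|x(t_0)|+U)$. For any later time $t$ in the trial, the interval $[t-\tau-1,t-\tau)$ contains a node of the trial. That node has already been tested and has passed. So $|x(t)|\le K(3KU+U)$, by \eqref{passed} and \eqref{growth}.

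Hence $|x|$ and $|u|$ are at most $C(X+1)$ throughout the trial. Induction over the trials proves (i).

\emph{Convergence.} The last trial never ends, and all its nodes pass. Let $N$ and $U$ be its parameters. Fix $m\ge1$ and suppose that
\begin{equation}\label{small}
\nu_\infty<\min_{2\le N'\le N^*}\big(\ell_{m+1}(N')/N'\big)^n,
\end{equation}
where $\ell_{m+1}(N')$ is the length \eqref{lengths} of stage $N'$.

Since $U\ge1$, \eqref{reading} gives $\eta_j\le\ell_{m+1}$ for all large $j$. The base of node $k$ exists for large $k$ and tends to infinity with $k$, because $t_k\to\infty$. So all sufficiently late nodes are $m$-regular. By Lemma~\ref{count}, $R_k\le\ell_m$ for all large $k$. By \eqref{step}, also $\lambda_k\le\ell_m$ for all large $k$.

For these $k$, \eqref{update} gives $E_{k+1}\le\max\{E_k-\lambda_k/N,\,2N\ell_m\}$. As $\sum_k\lambda_k=\infty$, eventually $E_k\le2N\ell_m$. Then \eqref{T3} and \eqref{passed} give
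\[
|s(t_k)|\le E_k+N\eta_k+5\cdot2^{n-1}K^2\theta_k\le C\ell_m .
\]
Between nodes $|\dot s|\le C$, by part (i). Hence $\limsup_{t\to\infty}|s(t)|\le C\ell_m$. Now $c^Tx_e=Us$ with $U\le C$, and $\ell_m\le2^{-m}$ by \eqref{lac}. So \eqref{iss} yields
\[
\limsup_{t\to\infty}|x_e(t)|\le C\,2^{-m},
\]
with $C$ independent of $m$. Given $\varepsilon>0$, choose $m$ with $C2^{-m}\le\varepsilon$, and let $\nu^*$ be half the right-hand side of \eqref{small}. This proves (ii) and completes the proof of Theorem~\ref{main}. \hfill$\Box$

\section{Conclusions}

For bounded reference signals, the tracking problem of \cite{source} can be solved from the first state variable alone, without knowing the partition or the common sign of the input gains, and without a Lyapunov or no-sliding condition on the reference model. For polyhedral partitions, and for the curved ones allowed by Assumption~\ref{ass}, this remains true under any known delay. The state and input stay bounded, and the error vanishes if the known noise bound does. General smooth boundaries under positive delay, and controllers with bounded memory, remain open.

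\end{document}
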